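# A Hexagon and Two Triangles: A Short Proof of the Fragment-WL Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can use fragments as node features, as additional nodes, or as a higher-level graph. Wollschläger et al. (2024) model these options by three variants of the Weisfeiler & Leman (WL) test. Their main theorem states that 2-WL < NF-WL < FR-WL < HLG-WL whenever the fragments are rings, paths and cliques and include all triangles. We give a short, self-contained proof. The three inclusions follow by forgetting parts of one stable coloring, and the three separations come from comparing a hexagon with two triangles. The resulting pairs of graphs have 6, 15 and 21 nodes per graph and do not depend on the fragmentation scheme. A separate counting argument extends the theorem to schemes that read node features, for which no fixed pair can suffice.

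## 1. Introduction

Message passing cannot detect even a triangle, so many molecular Graph Neural Networks (GNNs) receive rings and other fragments as part of their input. Wollschläger et al. (2024) ask whether the form of this input matters. They answer with a strict hierarchy (their Theorems 4.6–4.8 and Equation 2): node features (NF) improve on plain WL, fragment representations (FR) improve on node features, and a higher-level graph (HLG) improves on both.

Their proof develops a refinement order and a notion of reversible graph augmentation. It uses three inductions over WL rounds, one of which compares two tests at shifted times. Strictness then rests on a theorem of Chen et al. (2020) and on two unrelated examples given by drawings.

Most of this machinery can be avoided. A stable coloring already records that WL fails on a pair of graphs, so different tests never need to be compared round by round. Moreover, if two graphs differ only in their features and the underlying graph is sufficiently symmetric, we need not know which fragments a scheme selects.

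Our contributions are:

- We obtain all three inclusions from one elementary lemma, which contains the only induction in the paper.
- We obtain the two upper separations from one operation: exchanging the labels of a hexagon and two triangles in $K_6$. The lowest separation is also proved directly.
- We cover every admissible scheme, including those for which the original examples do not work.

## 2. Background

**Notation.** Graphs $G=(V,E,X)$ are finite, simple and undirected, and $X_v$ is the feature of node $v$. We write $\mathcal N(v)$ for the neighbors of $v$ and $\{\!\{\cdot\}\!\}$ for multisets.

**Expressiveness.** For two tests, $f\le g$ means that $g$ distinguishes every pair of graphs that $f$ distinguishes. We write $f<g$ if $g$ also distinguishes a further pair.

**Weisfeiler & Leman.** WL computes the colors
$$c^{(0)}_v=X_v,\qquad c^{(t)}_v=\big(c^{(t-1)}_v,\ \{\!\{c^{(t-1)}_w \mid w\in\mathcal N(v)\}\!\}\big).$$
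Its *output* lists the multiset of colors in each round, and it distinguishes two graphs if their outputs differ. Following Wollschläger et al., we identify this test with 2-WL.

**Fragmentations.** A scheme $\mathcal F$ assigns to each graph a set of node subsets, called *fragments*. As in the original theorem, each fragment induces a ring, a path or a clique. Its *type* is the isomorphism class of that induced subgraph. Types are labels distinct from node features. A scheme *recovers* a graph $S$ if it always selects all induced copies of $S$.

Schemes are permutation invariant: every isomorphism between underlying graphs $(V,E)$ maps fragments to fragments. This is how invariance is used in the original proof of NF-WL < FR-WL. The definition can also be read more broadly, with selection and types depending on features. We call such schemes *feature-dependent* and treat them in Theorem 4.8.

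## 3. Related work

**Fragment-biased GNNs.** The closest work is Wollschläger et al. (2024), whose proof is the only one of this hierarchy known to us. We keep two of its ideas. One is to put two labelings on a vertex-transitive graph, so that NF adds no information. The other is to attach triangles to edges and let HLG count their intersections.

Their example for the last separation depends on the scheme. Each triangle meets two others in the first graph and one other in the second. Consider the scheme that selects all triangles, together with the edges of those triangles that meet exactly one other. With this scheme, NF-WL already distinguishes the pair. Our two graphs share their underlying graph, which removes this dependence.

**Other hierarchical models.** Wu et al. (2026) illustrate the gain from a higher-level graph on an eight-node pair. Ehrlich et al. (2026) and Sbicego et al. (2026) prove separations for particular molecular abstractions and pooling policies. These results do not quantify over all fragmentation schemes.

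**Classical tools.** Lemma A.1 is the standard description of WL by common equitable partitions (see Ramana et al., 1994). A hexagon versus two triangles is the textbook failure of WL. Our proof of Theorem 4.3 is a variant of the two-copy construction of Chen et al. (2020). Appendix B uses greedy Sidon sets (Mian & Chowla, 1944) and their well-known connection to graphs without 4-cycles. We prove everything that we use.

## 4. Weisfeiler & Leman on Six Points

We first recall the three tests and then state each step of the hierarchy. The proofs are in the appendices.

**Definition 4.1** (Wollschläger et al., 2024). Fix a scheme $\mathcal F$.

- $\mathrm{NF}(G)$ appends to each feature $X_v$ the multiset of types of the fragments containing $v$.
- $\mathrm{FR}(G)$ adds to $G$ a node for each fragment $f$. This node has feature $\mathrm{type}(f)$ and is adjacent to the nodes of $f$.
- $\mathrm{HLG}(G)$ adds to $\mathrm{FR}(G)$ an edge between any two intersecting fragments.

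For each of these maps $g$, the test $g$-WL runs WL on $g(G)$.

No step from one test to the next loses information.

**Theorem 4.2.** *For every scheme, 2-WL ≤ NF-WL ≤ FR-WL ≤ HLG-WL.*

If triangles are recovered, NF-WL tells a hexagon from two triangles, whereas WL does not. This example generalizes to every ring, path or clique with at least three nodes.

**Theorem 4.3.** *If $\mathcal F$ recovers a connected graph with at least three nodes, then 2-WL < NF-WL.*

For the remaining separations, we move the hexagon and the triangles into the features.

**Definition 4.4.** Call the elements of $\mathbb Z_6$ *points* and its 15 two-element subsets *pairs*. Label the pairs in two ways:

| Pairs | Shape | $X^1$ | $X^2$ |
|---|---|---|---|
| $\{i,i+1\}$ | hexagon | red | blue |
| $\{i,i+2\}$ | two triangles | blue | red |
| $\{i,i+3\}$ | matching | green | green |

The proofs use three properties that can be read off the table.

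- **(P1)** In both labelings, each point lies in two red pairs, two blue pairs and one green pair.
- **(P2)** In both labelings, the rotations of $\mathbb Z_6$ preserve labels and are transitive on the pairs with a given label.
- **(P3)** The red pairs contain a triangle under $X^2$, but not under $X^1$.

Let $L$ be the line graph of $K_6$: its nodes are the pairs, and two pairs are adjacent if they share a point. The two labelings turn $L$ into graphs $L^1$ and $L^2$.

**Theorem 4.5.** *If $\mathcal F$ recovers 3-cycles, then FR-WL distinguishes $L^1$ from $L^2$, and NF-WL does not.*

Let $H$ have both the points and the pairs as nodes. The points form a clique, and each pair is adjacent to its two points only. With all points labeled white, the two labelings turn $H$ into graphs $H^1$ and $H^2$. A fragment of $H$ contains at most two pairs, which is too few to detect a red triangle. Intersections between fragments do detect it.

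**Theorem 4.6.** *If $\mathcal F$ recovers 3-cycles, then HLG-WL distinguishes $H^1$ from $H^2$, and FR-WL does not.*

These four theorems give the main result.

**Corollary 4.7 (Fragment-WL hierarchy).** *For every scheme that recovers 3-cycles,*
$$\text{2-WL}<\text{NF-WL}<\text{FR-WL}<\text{HLG-WL}.$$

The conclusion also holds under the broader reading of permutation invariance.

**Theorem 4.8.** *Corollary 4.7 holds for every feature-dependent scheme that selects all 3-cycles.*

## 5. Limitations

The simplification we claim is Appendix A, which replaces the original proof. Theorem 4.8 goes beyond the reach of that proof and uses large families of graphs. Fixed pairs cannot work there, since a feature-dependent scheme may select all edges in one member of the pair and none in the other.

Some restriction on the fragments is necessary as well. If the whole graph is always a fragment, NF-WL already decides isomorphism. Finally, we do not revisit the comparisons with $k$-WL for $k\ge3$, which are separate from the hierarchy.

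## 6. Conclusion

The Fragment-WL hierarchy follows from one lemma on stable colorings and one familiar example. NF-WL separates a hexagon from two triangles when they are given as graphs. FR-WL is needed when they are labels on $L$, and HLG-WL is needed when they are labels on $H$.

## References

Chen, Z., Chen, L., Villar, S., and Bruna, J. Can graph neural networks count substructures? *NeurIPS*, 2020. arXiv:2002.04025.

Ehrlich, A., Kummer, L., Voracek, V., Bause, F., and Kriege, N. M. XIMP: Cross graph inter-message passing for molecular property prediction. arXiv:2601.19037, 2026.

Mian, A. M. and Chowla, S. On the $B_2$ sequences of Sidon. *Proc. Nat. Acad. Sci. India A*, 14:3–4, 1944.

Ramana, M. V., Scheinerman, E. R., and Ullman, D. Fractional isomorphism of graphs. *Discrete Mathematics*, 132:247–265, 1994.

Sbicego, L., Dong, X., and Thanou, D. Hierarchical graph representation learning with pooling-induced substructures. arXiv:2611.14126, 2026.

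Wollschläger, T., Kemper, N., Hetzel, L., Sommer, J., and Günnemann, S. Expressivity and generalization: Fragment-biases for molecular GNNs. *ICML*, 2024. arXiv:2406.08210.

Wu, J., Ma, H., Guo, Z., Vo, T. V., and Leong, T. Y. Hierarchical molecular representation learning via fragment-based self-supervised embedding prediction. arXiv:2602.20344, 2026.

## A. Proofs

### A.1. Certificates and inclusions

A *certificate* for two graphs is a coloring of their nodes with two properties:

1. Each color occurs equally often in both graphs.
2. Any two nodes of equal color, in either graph, have equal features and equal multisets of neighbor colors.

**Lemma A.1.** *WL fails to distinguish two graphs if and only if they have a certificate.*

*Proof.* Run WL on the disjoint union until no color class splits. If the graphs are not distinguished, this coloring is a certificate.

Conversely, let $c$ be a certificate. By property 2 and induction on $t$, the color $c^{(t)}_v$ is a function of $c_v$. By property 1, each WL color then occurs equally often in both graphs. ∎

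**Proof of Theorem 4.2.** Take a certificate for $\mathrm{HLG}(G^1),\mathrm{HLG}(G^2)$. Fragment nodes and original nodes have different colors. Deleting the edges between fragments therefore just removes all fragment colors from each fragment's multiset of neighbor colors. So the same coloring is a certificate for the FR graphs.

In a certificate for the FR graphs, the color of an original node determines the types of its fragments and the colors of its original neighbors, with multiplicities. Its restriction to the original nodes is thus a certificate for the NF graphs.

A certificate for the NF graphs remains a certificate when the appended features are erased. Lemma A.1 now gives all three inclusions. ∎

### A.2. Separations

**Proof of Theorem 4.3.** Let $S$ be the recovered graph and $U$ its node set. We build two graphs on $U\times\{0,1\}$. Node $(u,a)$ has the feature of $u$, or a constant feature if $S$ has none.

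In $G^1$, join $(u,a)$ to $(w,a)$ for all $u\ne w$ and both values of $a$. To *cross* $\{u,w\}$ means to replace these two edges by the two edges joining $(u,a)$ to $(w,1-a)$.

- If $S$ is complete, obtain $G^2$ by crossing every $\{u,w\}$. Then $G^1$ contains $S$, while the bipartite graph $G^2$ does not.
- Otherwise, cross exactly the non-edges of $S$. Then $U\times\{0\}$ induces $S$ in $G^2$, while every connected induced subgraph of $G^1$ is complete.

In either case, $\mathrm{type}(S)$ appears in exactly one of the NF graphs, so NF-WL distinguishes $G^1$ from $G^2$. Coloring $(u,a)$ by $u$ is a certificate for $G^1,G^2$, since every node has exactly one neighbor of each other color. So WL does not distinguish them. ∎

**Proof of Theorem 4.5.** The graphs $L^1,L^2$ have the same fragments. Permutations of the points act transitively on $L$ by automorphisms, so NF appends the same multiset to every node. By (P1), the label of a pair determines the labels of the pairs that meet it, in the same way under both labelings. Each label also occurs equally often. The labels therefore form a certificate for the NF graphs.

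By (P3), only $L^2$ has a triangle of red nodes. Hence only $\mathrm{FR}(L^2)$ has a fragment node of type 3-cycle with three red neighbors. One WL round detects this. ∎

**Proof of Theorem 4.6.** *HLG-WL succeeds.* A red pair and its two points form a triangle of $H$, which we call a *red ear*. There are six red ears. A triangle $T$ of three points meets
$$6-\#\{\text{red pairs contained in }T\}$$
of them, by (P1). By (P3), this equals 3 for some $T$ in $H^2$ and for no $T$ in $H^1$. On the HLG graphs, the first WL round identifies the red ears and the all-white triangles, and the second counts these intersections.

*FR-WL fails.* Both graphs have the same fragments. Define the *profile* of a fragment to be its type together with the multiset of its labels. We first show that each profile occurs equally often in both graphs.

The two neighbors of a pair are adjacent. So a pair is neither an inner node of an induced path nor a node of an induced ring of length at least four. A clique contains at most one pair. Thus **every fragment contains at most two pairs**.

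Up to permutations of the points, a set $Q$ of at most two pairs has one of four forms: empty, one pair, two meeting pairs, or two disjoint pairs. By invariance, the number of fragments of a given type whose set of pairs is exactly $Q$ depends only on the form of $Q$.

The number of sets $Q$ with a given form and given labels is the same under both labelings. This is clear for $|Q|\le1$. For meeting pairs, it follows from (P1) by counting at the common point. For disjoint pairs, it follows by subtraction. All other nodes of a fragment are white, so each profile $\kappa$ occurs the same number $N_\kappa$ of times in both graphs.

Now color the original nodes by their labels and the fragment nodes by their profiles. A profile determines the feature and the neighbor colors of a fragment node. By (P1), the label of an original node determines the labels of its original neighbors. Finally, suppose that label $\alpha$ occurs $n_\alpha$ times in the graph and $m_{\kappa,\alpha}$ times in $\kappa$. Rotations are transitive on the nodes labeled $\alpha$, by (P2) for pairs and trivially for points. By double counting, each such node lies in exactly
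$$N_\kappa\, m_{\kappa,\alpha}/n_\alpha \tag{1}$$
fragments of profile $\kappa$, in either graph. The coloring is therefore a certificate for the FR graphs. ∎

This completes the proof of Corollary 4.7.

## B. Feature-dependent schemes

Here a scheme need only respect isomorphisms that preserve features, and a type may record the features of a fragment as well as its shape. The proofs of Theorems 4.2 and 4.3 apply unchanged. For each remaining separation, we construct a family of graphs on which the stronger test has more outputs than the weaker one.

### B.1. Graphs with small fragments

Let $h$ be large, and represent $I=\mathbb Z_{2h}$ by $1,\dots,2h$. Choose a maximal set $D\subseteq\{1,\dots,h\}$ whose differences $a-b$, for $a\neq b$, are all distinct. By maximality, every number in $\{1,\dots,h\}$ has the form $a+b-c$ or $(a+b)/2$ with $a,b,c\in D$. Hence $|D|\ge(h/2)^{1/3}$.

Put $P=\{(i,j)\in I^2\mid j-i\in D\}$. The differences of $D$ remain distinct modulo $2h$. So for $i\ne i'$, at most one $j$ satisfies both $(i,j)\in P$ and $(i',j)\in P$.

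**Lemma B.1.** *Let the nodes of a graph be partitioned into independent sets $A,B,R$. Suppose that any two nodes of $A$ have at most one common non-neighbor in $B$, and that every induced path or ring has at most nine nodes in $R$. Then every fragment has at most 29 nodes.*

*Proof.* Cliques have at most three nodes. Let $f$ be an induced path or ring. If $f$ contains two nodes of $A$, then at most four nodes of $f\cap B$ are adjacent to one of them, and at most one is adjacent to neither. So one of $f\cap A$ and $f\cap B$ has at most five nodes. The other is an independent set in a path or ring with at most 14 further nodes, and thus has at most 15 nodes. ∎

Both families below satisfy this lemma, have $O(h^2)$ nodes and use four feature values. There are then $O(1)$ possible types and profiles, and each occurs at most $h^{O(1)}$ times in a graph.

### B.2. Proof of Theorem 4.8

**NF-WL < FR-WL.** For each map $\sigma:P\to\{0,1\}$, build $G_\sigma$ from two copies $A,B$ of $I\times\{0,1\}$ and a set $Z=\{0,1\}$:

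- Join $(i,a)\in A$ to $(j,b)\in B$ unless $(i,j)\in P$ and $a+b\equiv\sigma(i,j)\pmod 2$.
- Join $z\in Z$ to every $(i,z)\in A\cup B$.
- Attach $i$ leaves to every $(i,a)\in A\cup B$.

The feature of a node says whether it belongs to $A$, $B$, $Z$ or the leaves. Two nodes of $A$ have no common non-neighbor in $B$ if they share the index $i$, and at most one otherwise. A path or ring contains at most two leaves and two nodes of $Z$. So Lemma B.1 applies.

Color the nodes of $A\cup B$ by their part and index. Give each leaf a new color recording its parent's color, and give $Z$ one more color. These $O(h)$ colors form a certificate for any two graphs of the family, because the neighbor counts between colors do not depend on $\sigma$.

Flipping all bits and permuting sibling leaves preserve edges and features, and together they act transitively on each color. The multiset that NF appends to a node is therefore a function of its color. There are at most $h^{O(h)}$ such functions, and for two graphs with the same function the coloring is a certificate for the NF graphs. So NF-WL has at most $h^{O(h)}$ outputs on the family.

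After two rounds of FR-WL, the color of a triangle records the part and the number of leaves of each of its nodes. For $(i,j)\in P$, a triangle with index $i$ in $A$ and index $j$ in $B$ exists exactly when $\sigma(i,j)=1$. The output thus determines $\sigma$. So FR-WL has $2^{2h|D|}$ outputs, which exceeds $h^{O(h)}$ for large $h$.

**FR-WL < HLG-WL.** For each $T\subseteq D$, build $G_T$ from three copies $A,B,Z$ of $I$ and one node $\omega$:

- Join $a\in A$ to $b\in B$ unless $b-a\in T$.
- Join each $w\in A\cup B$ to $\omega$ and to the nodes $w+1,\dots,w+h$ of $Z$.

The feature of a node says whether it belongs to $A$, $B$, $Z$ or $\{\omega\}$. All non-edges between $A$ and $B$ lie in $P$, which gives the condition on common non-neighbors.

Split $Z$ into the halves $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$. Every neighborhood meets each half in an initial or final segment. If an induced path or ring had five nodes in one half, a neighbor of the middle one on that path or ring would be adjacent to three of them, which is impossible. So it has at most nine nodes in $Z\cup\{\omega\}$, and Lemma B.1 applies.

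For two sets $T$ of equal size, the features form a certificate. Translations are transitive on the nodes with a given feature. If the profile counts also agree, the double count (1) extends this certificate to the FR graphs. So FR-WL has at most $h^{O(1)}$ outputs on the family.

Call a triangle with a node in $Z$ a *$Z$-triangle*, and let $M$ be their number. By translation, each node of $A\cup B$ lies in $M/(2h)$ of them. An edge $ab$ between $A$ and $B$ lies in $h-d(a,b)$ of them, where $d$ is cyclic distance in $I$. The triangle $\{\omega,a,b\}$ therefore meets exactly
$$M/h-h+d(a,b)$$
$Z$-triangles.

Two rounds of HLG-WL determine $M$ and the multiset of these numbers. They thus determine the multiset of distances over the edges between $A$ and $B$, and by subtraction over the non-edges. The distances that occur on non-edges are exactly the elements of $T$. So HLG-WL has $2^{|D|}$ outputs, which exceeds $h^{O(1)}$ for large $h$. ∎
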